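# Quadratically constrained and abnormal optimization problems: the Morse index in place of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a quadratic mapping of norm at most one from a Hilbert space to $\mathbf R^k$, we prove that the $\varepsilon$-critical values of Morse index at most $m$ taken on the unit ball fill a volume at most $c_k(m+1)^{k-1}\varepsilon$. The bound does not involve the dimension of the space, and its order in $m$ and $\varepsilon$ is sharp. It follows that, on average over the right-hand sides, a nonconvex quadratic program in $\mathbf R^n$ with $k$ normalized quadratic constraints has at most $c_k$ strict local solutions in the open unit ball. A similar bound holds for each Betti number of a feasible set defined by equations and contained in the ball. For individual right-hand sides such bounds are false.

We apply these ideas to $C^2$ equality-constrained problems in Banach spaces, at an abnormal point where the derivative of the constraints has finite corank and a complemented kernel. No constraint qualification is imposed. For every direction of perturbation whose image in the cokernel avoids a null set, a quadratic adjoint problem bounds the optimal value from above. If that problem is feasible and the weak second-order sufficient condition holds, it gives the exact leading term, and perturbed solutions have Lagrange multipliers that converge after scaling.

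**Key words.** sensitivity analysis – abnormal point – quadratic constraints – Morse index – Sard theorem – local solutions – Betti numbers

## 1. Introduction. The finite-dimensional case

We study problems with a fixed number of degenerate constraints and arbitrarily many variables. Our starting point is the sensitivity theory of Arutyunov and Izmailov [3]. It reduces a perturbed problem near an abnormal point to a problem with quadratic constraints, provided that these constraints are regular. We show that, for almost all right-hand sides, regularity need not be assumed. We also show that the average number of local solutions of the quadratic problem is governed by the number of constraints alone.

Let $\Sigma$, $X$, $Y$ be real Banach spaces, and let $f:\Sigma\times X\to\mathbf R$ and $F:\Sigma\times X\to Y$ be twice continuously differentiable. Consider the problem

$$\text{minimize } f(\sigma,x)\quad\text{subject to } F(\sigma,x)=0,\ x\in B,\tag{1}$$

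where $B$ is the closed ball of radius $r$ about a point $\bar x$ that solves (1) for $\sigma=\bar\sigma$. Let $\omega(\sigma)$ be the optimal value, with $\inf\emptyset=+\infty$. Let $L=f+\langle\lambda,F\rangle$ be the Lagrangian and $\Lambda$ the set of Lagrange multipliers at $\bar x$. The subscripts $x$ and $\sigma$ denote partial derivatives, taken at $(\bar\sigma,\bar x)$ unless another point is shown.

Suppose that $Y_1=\operatorname{im}F_x$ has finite codimension $k\ge1$, so that $\bar x$ is *abnormal*. Identify a complement of $Y_1$ with $\mathbf R^k$, and let $P$ be the projector onto it along $Y_1$. Put

$$X_0=\ker F_x,\qquad Q(\xi)=\tfrac12PF_{xx}[\xi,\xi]\quad(\xi\in X_0),\qquad y(d)=-PF_\sigma d\quad(d\in\Sigma).$$

If $\Lambda=\emptyset$, set $p=1$, $\bar\lambda=0$ and $\varphi(\xi)=\langle f_x,\xi\rangle$. Otherwise set $p=2$, fix $\bar\lambda\in\Lambda$, and let $\varphi(\xi)=\frac12L_{xx}(\bar\lambda)[\xi,\xi]$. The *adjoint problem* of [3] has optimal value

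$$\omega_p(d)=v(y(d))+(p-1)\langle L_\sigma(\bar\lambda),d\rangle,\qquad v(y)=\inf\{\varphi(\xi)\mid Q(\xi)=y\}.\tag{2}$$

For $X=\mathbf R^n$ the following is known.

- Suppose that $Q^{-1}(y(d))$ is nonempty, that the points where $Q'$ is onto are dense in it, and that a second-order sufficient condition holds. Then, for small $r$,
$$\omega(\bar\sigma+td)=\omega(\bar\sigma)+\omega_p(d)t^{p/2}+o(t^{p/2});\tag{3}$$
see [3, Propositions 4 and 6].
- By the Sard theorem, the regularity assumption holds for almost every value of $y(d)$. See [6] for much more general results of this type for semialgebraic problems.
- A generic quadratic program with $k$ quadratic equations has at most $2^k\binom nk$ stationary points [16]. The Betti numbers of the feasible set are bounded by $n^{O(k)}$ [4], [12].
- The trust-region problem has at most one nonglobal local solution [14]. With a few more constraints, growth in $n$ is unavoidable. Pasechnik and Shapiro asked whether the number of components of an intersection of $k$ real quadrics is bounded in terms of $k$. Degtyarev, Itenberg and Kharlamov [5] showed that three quadrics in $\mathbf{RP}^N$ can meet in more than $N^2/4$ components.

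These facts do not pass to the limit $n\to\infty$. Yomdin's estimates of near-critical values [19] depend on $n$, and in Hilbert space the Sard theorem fails for a cubic polynomial [10]. The infinite-dimensional theorems of Lerario, Rizzi and Tiberio [13] require exponentially accurate finite-dimensional approximations. The quadratic case is singled out in [13, Remark 3].

Optimization, however, involves only the critical points of small Morse index. Our main result, Theorem 1, says that for quadratic mappings the index takes over the role of the dimension in the quantitative Sard theorem, with no compactness assumption. We derive from it:

- a Sard theorem for asymptotic critical values of finite index in any Banach space (Theorem 2);
- bounds independent of $n$ on the average number of local solutions and on the average Betti numbers, for normalized data and within the unit ball (Theorem 3);
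- expansion (3) and convergence of multipliers in Banach spaces, when $X_0$ is complemented, the weak second-order sufficient condition holds, and $y(d)$ is a feasible right-hand side outside a null set (Theorems 4 and 5).

Theorem 3 gives a positive answer, on average, to the question of Pasechnik and Shapiro. Theorem 5 addresses the problem of stability of multipliers raised in [3, section 7].

The proof rests on one observation. After homogenization, all critical values of index at most $m$ are differences of endpoints of segments lying in the boundary of a single convex body. This body comes from Ky Fan's principle for sums of eigenvalues [8], and its size depends only on $m$. Such segments are rare by the theorem of Ewald, Larman and Rogers [7].

## 2. Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm and $\operatorname{vol}$ is outer Lebesgue measure. The symbol $c_k$ stands for various positive constants depending only on $k$. The *index* of a quadratic form is the supremum of the dimensions of subspaces on which it is negative definite. For a mapping $G$ into $\mathbf R^k$ we write $\lambda G=\langle\lambda,G\rangle$.

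### 2.1. Some facts from convex geometry

Let $W\subset\mathbf R^n$ be compact and convex, with nonempty interior. For $\nu\ne0$ and $\delta>0$ define the affine function and the cap

$$a_\nu(z)=\langle\nu,z\rangle-\min_W\langle\nu,\cdot\rangle,\qquad C_\nu(\delta)=\{z\in W\mid a_\nu(z)\le\delta\}.$$

The next lemma is a form of the cap covering argument of [7]. Fu, Pokorný and Rataj [9] used that argument to estimate Minkowski content. We include a proof because we need a constant independent of $W$.

**Lemma 1.** *For every compact set $U\subset\mathbf R^n\setminus\{0\}$ and every $\delta>0$,*

$$\operatorname{vol}\bigcup_{\nu\in U}\bigl(C_\nu(\delta)-C_\nu(\delta)\bigr)\le(2n+2)^{2n}\operatorname{vol}\bigcup_{\nu\in U}C_\nu(\delta).$$

*Proof.* A convex body $C$ with centroid $z$ satisfies $-(C-z)\subset n(C-z)$; see [18]. Hence $\operatorname{vol}(C-C)\le(n+1)^n\operatorname{vol}C$. Also, an affine function $a$ that is nonnegative on $C$ is at most $(n+1)a(z)$ there. A homothety centered at a minimizer of $a_\nu$ gives $\operatorname{vol}C_\nu(t\delta)\le t^n\operatorname{vol}C_\nu(\delta)$ for $t\ge1$.

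Let $z_\nu$ be the centroid of $C_\nu(\delta)$, and put $S_\nu=\frac12(z_\nu+C_\nu(\delta))\subset C_\nu(\delta)$. Since $U$ is bounded, the volumes of these sets are bounded away from zero. So there is a finite maximal disjoint family $\{S_{\nu_i}\}$.

For each $\nu\in U$ there are an index $i$ and a point $w\in S_\nu\cap S_{\nu_i}$. Then $a_{\nu_i}(z_\nu)\le2a_{\nu_i}(w)\le2\delta$, and therefore

$$C_\nu(\delta)\subset C_{\nu_i}((2n+2)\delta).$$

The volume to be estimated is thus at most $(n+1)^n(2n+2)^n2^n\sum_i\operatorname{vol}S_{\nu_i}$. Disjointness completes the proof. □

We also use a direct consequence of the theorems of Fubini and Fatou. For a compact set $N\subset\mathbf R^n$ and a unit vector $h$,

$$\int_{h^\perp}\#\bigl(N\cap(w+\mathbf Rh)\bigr)\,dw\le\liminf_{\delta\to0+}\delta^{-1}\operatorname{vol}(N+[0,\delta]h).\tag{4}$$

### 2.2. Approximately critical points

Let $G$ be a $C^2$ mapping from an open subset of a Banach space $X$ to $\mathbf R^k$.

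**Definition 1.** *Let $m\ge0$ be an integer and $\varepsilon\ge0$. A point $x$ is $(m,\varepsilon)$-critical for $G$, with multiplier $\lambda\in\mathbf R^k$, if $|\lambda|=1$, $\|\lambda G'(x)\|\le\varepsilon$, and every $(m+1)$-dimensional subspace of $X$ contains a unit vector $\xi$ with $\lambda G''(x)[\xi,\xi]\ge-\varepsilon$.*

For $\varepsilon=0$ this says that $x$ is a critical point of $\lambda G$ of index at most $m$.

It is classical that a large index can replace surjectivity of the derivative [1], [2]. Rockafellar [17] related second-order multipliers to the behavior of the optimal value. We need a quantitative statement of this kind. The choice of sign in its proof is borrowed from [3, Theorem 7].

**Lemma 2.** *Let $\mathcal U$ be the closed ball of radius $\rho\le1$ about $x_0$, and let $0<\varepsilon\le1\le M$. Assume that $G$ and a real function $g$ are $C^2$ near $\mathcal U$, and that for all $x,x'\in\mathcal U$*

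$$\|G'(x)\|,\|G''(x)\|\le M,\qquad\|G''(x)-G''(x')\|\le\varepsilon/2,\qquad\|g'(x)\|,\|g''(x)\|\le M_g.$$

*Let $y\in\mathbf R^k$ and $\eta_0=|G(x_0)-y|$. Assume that $16M\varepsilon^{-3/2}\eta_0^{1/2}\le\rho$, and that no $x\in\mathcal U$ with $|G(x)-y|\le\eta_0$ is $(k,\varepsilon)$-critical for $G$.*

*Then there exists $x$ such that*

$$G(x)=y,\qquad\|x-x_0\|\le16M\varepsilon^{-3/2}\eta_0^{1/2},\qquad g(x)\le g(x_0)+4M_g\eta_0/\varepsilon.$$

*Proof.* We describe one step of an iteration starting at $x_0$. Suppose that $0<\eta=|G(x)-y|\le\eta_0$, and note that $\eta_0\le1$. Put

$$\lambda=(G(x)-y)/\eta,\qquad s=\varepsilon\eta/(2M^2).$$

If $\Delta=G(x')-G(x)$ satisfies $|\Delta|\le Ms$, then

$$|G(x')-y|\le\eta+\langle\lambda,\Delta\rangle+\frac{|\Delta|^2}{2\eta}\le\eta+\langle\lambda,\Delta\rangle+\frac{\varepsilon s}4.$$

If $\|\lambda G'(x)\|>\varepsilon$, take a unit vector $\xi$ with $\lambda G'(x)\xi<-\varepsilon$, and set $x'=x+s\xi$.

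Otherwise $\lambda G''(x)[\xi,\xi]<-\varepsilon$ on the unit sphere of some $(k+1)$-dimensional subspace. This sphere meets $\ker G'(x)$. Take $\xi$ in the intersection, choose its sign so that $g'(x)\xi\le0$, and set $x'=x+\sqrt{2s}\,\xi$.

In both cases Taylor's formula gives

$$|\Delta|\le Ms,\qquad\langle\lambda,\Delta\rangle\le-\varepsilon s/2,\qquad g(x')\le g(x)+M_gs.$$

Thus the residual decreases by at least $\varepsilon s/4=\theta\eta$, where $\theta=\varepsilon^2/(8M^2)$.

Each step has length at most $\sqrt{\varepsilon\eta}/M$. The lengths therefore sum to at most $2\sqrt{\varepsilon\eta_0}/(M\theta)=16M\varepsilon^{-3/2}\eta_0^{1/2}$. By induction the iteration stays in $\mathcal U$, and it terminates at or converges to a solution. The numbers $s$ sum to at most $4\eta_0/\varepsilon$, which gives the estimate for $g$. □

We record a weak form of the known second-order necessary conditions [2].

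**Lemma 3.** *Let $g$ and $G$ be $C^2$. A local minimizer of $g$ subject to $G(x)=y\in\mathbf R^k$ is $(k+1,0)$-critical for $(g,G)$.*

*Proof.* Suppose that a local minimizer $x_0$ is not. By compactness of finite-dimensional spheres, there are $\varepsilon>0$ and a ball about $x_0$ containing no $(k+1,\varepsilon)$-critical point of $(g,G)$. Apply Lemma 2 to this mapping on a smaller ball. It gives points arbitrarily close to $x_0$ with $G=y$ and $g<g(x_0)$, a contradiction. □

## 3. Critical values of bounded index

By a *quadratic mapping* we mean

$$\Phi(x)=\Phi_0+\Phi_1x+\Phi_2[x,x]\in\mathbf R^k,$$

where $\Phi_1$ is linear, $\Phi_2$ is symmetric bilinear, and both are continuous. We put $\|\Phi\|=|\Phi_0|+\|\Phi_1\|+\|\Phi_2\|$, using operator norms.

Let $X$ be a Hilbert space, let $\|\Phi\|\le1$, and fix $m$. Let $A_0,\dots,A_k$ be the self-adjoint operators on $\mathbf R\times X$ associated with the components of the homogeneous mapping

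$$(s,\xi)\mapsto\bigl(s^2,\ s^2\Phi_0+s\Phi_1\xi+\Phi_2[\xi,\xi]\bigr).$$

Let $\mathcal T$ be the set of self-adjoint operators $T$ of finite rank on $\mathbf R\times X$ with $0\le T\le I$ and $\operatorname{tr}T\le m+1$. Define

$$K=\operatorname{cl}\{(\operatorname{tr}A_0T,\dots,\operatorname{tr}A_kT)\mid T\in\mathcal T\},\qquad W=K+\{b\in\mathbf R^{k+1}\mid|b|\le1\}.$$

These sets are convex, and

$$K\subset[0,1]\times\{y\in\mathbf R^k\mid|y|\le m+1\}.\tag{5}$$

All caps in this section are caps of $W$.

**Lemma 4.** *Let $0<\varepsilon\le1/2$ and $\|x\|\le1$. Assume that $x$ is $(m,\varepsilon)$-critical for $\Phi$ with multiplier $\lambda$, and put $\nu=(-\langle\lambda,\Phi(x)\rangle,\lambda)$. Let $e\in\mathbf R^k$ satisfy*

$$|\langle\lambda,e\rangle|\le\varepsilon,\qquad|e|^2\le\varepsilon.\tag{6}$$

*Then $\tau(1,\Phi(x)+e)\in C_\nu(7\varepsilon)-C_\nu(7\varepsilon)$ for every $\tau\in[0,1/2]$.*

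*Proof.* Put $A=\sum\nu_iA_i$, $\tilde x=(1,x)$ and $u=\tilde x/\|\tilde x\|$. For $w=(s,\xi)$ let $Jw=\xi-sx$. Then $\ker J=\mathbf Ru$ and $\|J\|\le\|\tilde x\|\le\sqrt2$. Expanding $\Phi$ at $x$ gives

$$\langle Aw,w\rangle=s\,\lambda\Phi'(x)Jw+\tfrac12\lambda\Phi''(x)[Jw,Jw].$$

Hence $\langle Au,u\rangle=0$. By polarization, $\langle A\tilde x,w\rangle=\frac12\lambda\Phi'(x)Jw$, so $\|Au\|\le\varepsilon/2$. Since $J$ is injective on $u^\perp$, every $(m+1)$-dimensional subspace of $u^\perp$ contains a unit vector $w$ with

$$\langle Aw,w\rangle\ge-(\sqrt2+1)\varepsilon\ge-3\varepsilon.\tag{7}$$

Let $\mu=\min_K\langle\nu,\cdot\rangle$, and choose $T\in\mathcal T$ with $\operatorname{tr}AT\le\mu+\varepsilon$. If $\Pi$ is the orthogonal projector onto $u^\perp$, then $\Pi T\Pi\in\mathcal T$ and

$$\operatorname{tr}(A\,\Pi T\Pi)=\operatorname{tr}AT-2\langle Tu,Au\rangle\le\mu+2\varepsilon.$$

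Diagonalize the form of $A$ on the finite-dimensional range of $\Pi T\Pi$, with eigenvalues $\alpha_1\le\alpha_2\le\cdots$. The last trace equals $\sum\alpha_it_i$, where $0\le t_i\le1$ and $\sum t_i\le m+1$. It is therefore at least $\sum_{i\le m+1}\min\{\alpha_i,0\}$. By (7), $\alpha_{m+1}\ge-3\varepsilon$ if this eigenvalue exists.

Let $T'$ be the orthogonal projector onto the span of the eigenvectors with $i\le m$ and $\alpha_i<0$. We have shown that $\operatorname{tr}AT'\le\mu+5\varepsilon$. Since $T'u=0$, $\operatorname{tr}T'\le m$ and $\tau\|\tilde x\|^2\le1$, both $T'$ and

$$T''=T'+\tau\,\tilde x\otimes\tilde x$$

belong to $\mathcal T$. Moreover, $\operatorname{tr}AT''=\operatorname{tr}AT'$. The corresponding points $z',z''\in K$ thus satisfy

$$z''-z'=\tau(1,\Phi(x)),\qquad\langle\nu,z'\rangle=\langle\nu,z''\rangle\le\mu+5\varepsilon.$$

Finally, $1\le|\nu|\le\sqrt2$. Put $b'=-(1-\varepsilon)\nu/|\nu|$ and $b''=b'+\tau(0,e)$. By (6), $|b''|^2\le(1-\varepsilon)^2+\varepsilon+\varepsilon/4\le1$. Both $\langle\nu,b'\rangle$ and $\langle\nu,b''\rangle$ are at most $-|\nu|+2\varepsilon$. So $z'+b'$ and $z''+b''$ lie in $C_\nu(7\varepsilon)$ and have the required difference. □

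Denote by $E_{m,\varepsilon}(\Phi)$ the set of all $y$ such that $|y-\Phi(x)|\le\varepsilon$ for some $(m,\varepsilon)$-critical point $x$ with $\|x\|\le1$.

**Theorem 1.** *Assume that $X$ is a Hilbert space and $\Phi:X\to\mathbf R^k$ is a quadratic mapping with $\|\Phi\|\le1$.*

*Then for all integers $m\ge0$ and all $\varepsilon\in(0,1]$,*

$$\operatorname{vol}E_{m,\varepsilon}(\Phi)\le c_k(m+1)^{k-1}\varepsilon.$$

*Proof.* The set lies in the ball of radius 2, so we may assume that $\varepsilon\le1/2$. Let $U$ be a compact subset of the unit sphere $S\subset\mathbf R^k$. Let $Z_\varepsilon(U)$ consist of all points $\Phi(x)+e$ as in Lemma 4 with $\lambda\in U$, and put

$$V_\varepsilon(U)=\bigcup_{\nu\in[-1,1]\times U}C_\nu(7\varepsilon).$$

The union of the corresponding sets $C_\nu(7\varepsilon)-C_\nu(7\varepsilon)$ is compact. By Lemma 4 it contains the cone

$$\{\tau(1,y)\mid0\le\tau\le1/2,\ y\in\operatorname{cl}Z_\varepsilon(U)\},$$

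whose volume is $\operatorname{vol}(\operatorname{cl}Z_\varepsilon(U))/((k+1)2^{k+1})$. Lemma 1 now gives

$$\operatorname{vol}Z_\varepsilon(U)\le c_k\operatorname{vol}V_\varepsilon(U).\tag{8}$$

If $(z_0,z)\in V_\varepsilon(S)$, there is a unit vector $\lambda$ such that $(z_0,z-t\lambda)\notin W$ for $t>7\varepsilon$. Thus $z$ is within $7\varepsilon$ of the boundary of the section of $W$ at height $z_0$.

By (5), this section is a convex subset of a ball of radius $m+2$, and it is empty unless $-1\le z_0\le2$. The inner $\delta$-neighborhood of the boundary of a convex body has volume at most $\delta$ times the surface area, and surface area is monotone on convex bodies. Integration in $z_0$ yields

$$\operatorname{vol}V_\varepsilon(S)\le c_k(m+1)^{k-1}\varepsilon.\tag{9}$$

It remains to note that $E_{m,\varepsilon}(\Phi)\subset Z_\varepsilon(S)$. □

Now let $X$ be any Banach space. Denote by $\mathcal N(\Phi)$ the set of pairs $(y,\lambda)$ such that $|\lambda|=1$, the form $\lambda\Phi_2$ has finite index, and some bounded sequence $\{x_j\}$ satisfies

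$$\Phi(x_j)\to y,\qquad\|\lambda\Phi'(x_j)\|\to0.$$

Let $N(\Phi)$ be the set of the corresponding values $y$. Negative definiteness on a finite-dimensional subspace is an open condition, so we have the following property.

**(P)** If $\{x_j\}$ is a bounded sequence of $(m,\varepsilon_j)$-critical points with multipliers $\lambda_j\to\lambda$, and if $\varepsilon_j\to0$ and $\Phi(x_j)\to y$, then $(y,\lambda)\in\mathcal N(\Phi)$.

The second assertion below is related to the theorem of Larman and Rogers [11] on boundary segments parallel to a hyperplane.

**Theorem 2.** *Assume that $X$ is a Banach space and $\Phi:X\to\mathbf R^k$ is a quadratic mapping. Then:*

(i) *$N(\Phi)$ has $\sigma$-finite $(k-1)$-dimensional Hausdorff measure. In particular, it is a null set.*

(ii) *If $\Gamma\subset\mathbf R^k$ is the graph of a locally Lipschitz function on an open subset of $\mathbf R^{k-1}$, then at almost every $y\in\Gamma$, every $\lambda$ with $(y,\lambda)\in\mathcal N(\Phi)$ is normal to $\Gamma$.*

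*Proof.* First let $X$ be a Hilbert space. It suffices to treat the part $\mathcal N'$ of $\mathcal N(\Phi)$ defined by index at most $m$ and $\|x_j\|\le R$. This part is compact. After rescaling, we may assume that $R=1$ and $\|\Phi\|\le1$. The $\varepsilon/2$-neighborhood of its projection $N'$ lies in $E_{m,\varepsilon}(\Phi)$. By Theorem 1, $N'$ can be covered by $O(\varepsilon^{1-k})$ balls of radius $\varepsilon$. This proves (i).

For (ii) we may assume that $k\ge2$. Fix $\rho\in(0,1)$ and a maximal $\rho$-separated set $\{\lambda_i\}\subset S$. Put

$$U_i=\{\lambda\in S\mid|\lambda-\lambda_i|\le\rho\},\qquad N_i=\{y\mid(y,\lambda)\in\mathcal N'\text{ for some }\lambda\in U_i\}.$$

If $z+b\in C_\nu(7\varepsilon)$ with $z\in K$, $|b|\le1$ and $|\nu|\ge1$, then $\bigl|b+\nu/|\nu|\bigr|^2\le14\varepsilon$. Consequently, for small $\varepsilon$, the sets $V_\varepsilon(U_i)$ and $V_\varepsilon(U_j)$ can meet only if $|\lambda_i-\lambda_j|\le3\rho$. Each point therefore lies in at most $c_k$ of them. By (8) and (9),

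$$\sum_i\operatorname{vol}Z_\varepsilon(U_i)\le C\varepsilon,$$

where $C$ depends only on $k$ and $m$.

For a unit vector $h\perp\lambda_i$ and small $\varepsilon$, condition (6) gives

$$N_i+[0,\varepsilon/(2\rho)]h\subset Z_\varepsilon(U_i).$$

Let $\mathbf n$ be the unit normal to $\Gamma$, defined almost everywhere. By the area formula and (4),

$$\int_{\Gamma\cap N_i}|\langle\mathbf n,h\rangle|\le2\rho\liminf_{\varepsilon\to0+}\varepsilon^{-1}\operatorname{vol}Z_\varepsilon(U_i).$$

Sum over an orthonormal basis of $\lambda_i^\perp$ and over $i$ to obtain

$$\sum_i\int_{\Gamma\cap N_i}\operatorname{dist}(\lambda_i,\mathbf R\mathbf n)\le2kC\rho.$$

Put $\theta(y)=\max\{\operatorname{dist}(\lambda,\mathbf R\mathbf n(y))\mid(y,\lambda)\in\mathcal N'\}$. It follows that $\int_{\Gamma\cap N'}\max\{\theta-\rho,0\}\le2kC\rho$. Letting $\rho\to0$ proves (ii).

We now reduce the Banach case to the Hilbert case. Let $q$ be a continuous form of finite index. Choose a maximal negative definite subspace, with a basis $\{e_a\}$ orthonormal for $-q$. Then both forms

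$$q^-(x)=\sum_aq[e_a,x]^2,\qquad q^+=q+q^-$$

are continuous and nonnegative.

Let $V\subset\mathbf R^k$ be the span of all $\lambda$ for which $\lambda\Phi_2$ has finite index. Choose a basis of $V$ among these vectors, with corresponding forms $q_i$. Define a continuous seminorm by

$$\|x\|_H^2=|\Phi_1x|^2+\sum_i(q_i^++q_i^-)(x).$$

Let $H$ be the Hilbert space obtained by factoring out its kernel and completing. The $V$-component of $\Phi$ extends to a quadratic mapping $\Phi_V$ on $H$. Define $\Psi(x,w)=\Phi_V(x)+w$ on $H\times V^\perp$. It is enough to prove that $\mathcal N(\Phi)\subset\mathcal N(\Psi)$.

Take $(y,\lambda)\in\mathcal N(\Phi)$ with its sequence $\{x_j\}$, and let $q=\lambda\Phi_2$. The forms $q$ and $q^\pm$ are bounded on $H$. The form $q$ has finite index there, because $q^+\ge0$ and $q^-$ has finite rank.

The differences $w_{ij}=x_i-x_j$ are bounded, and $q[w_{ij},\cdot]\to0$ in $X^*$ as $i,j\to\infty$. Hence $q^\pm(w_{ij})\to0$. By the Cauchy–Schwarz inequality for $q^\pm$, we get $q[w_{ij},\cdot]\to0$ in $H^*$. Thus $\lambda\Phi_V'(x_j)$ is a Cauchy sequence in $H^*$. Its limit vanishes on the dense image of $X$, so it is zero. The sequence $(x_j,w)$, where $w$ is the $V^\perp$-component of $y$, now shows that $(y,\lambda)\in\mathcal N(\Psi)$. □

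## 4. Local solutions under quadratic constraints

In this section $\varphi:X\to\mathbf R$ is an arbitrary quadratic function. Consider the problem

$$\text{minimize }\varphi(x)\quad\text{subject to }\Phi(x)=y.\tag{10}$$

Let $n_m(y)$ be the number of distinct values of $\varphi$ at those feasible points of the closed unit ball which are $(m,0)$-critical for $(\varphi,\Phi)$. These include all stationary points in the ball at which the Hessian of the Lagrangian has index at most $m$. The ball only delimits the points being counted and is not an additional constraint. Integrals below are upper integrals.

**Theorem 3.** *Assume that $X$ is a Hilbert space and $\Phi:X\to\mathbf R^k$ is quadratic with $\|\Phi\|\le1$. Then:*

(i) *$\displaystyle\int_{\mathbf R^k}n_m(y)\,dy\le c_k(m+1)^k$ for every $m\ge0$.*

(ii) *The number of values of $\varphi$ at local solutions of (10) in the closed unit ball has integral at most $c_k$ over $y\in[-1,1]^k$. If $\dim X<\infty$, the same holds for the number of strict local solutions in the open unit ball. Both assertions remain true if some of the equations in (10) are replaced by inequalities.*

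(iii) *Let $\dim X<\infty$, and let $M(y)$ be the union of the connected components of $\Phi^{-1}(y)$ contained in the closed unit ball. Its Betti numbers, over any field, satisfy*

$$\int_{\mathbf R^k}\sum_{j=0}^ib_j(M(y))\,dy\le c_k(i+1)^k\qquad\forall\,i\ge0.$$

*Proof.* (i) Choose $\alpha>0$ so that the mapping $(\alpha\varphi,\Phi/2)$ into $\mathbf R^{k+1}$ has norm at most one. It has the same $(m,0)$-critical points as $(\varphi,\Phi)$. Let $N$ be the closure of the set of its values at such points in the unit ball. By Theorem 1, the $\delta$-neighborhood of $N$ has volume at most $c_k(m+1)^k\delta$ for small $\delta$. Apply (4) in the direction of the first coordinate.

(ii), (iii) For equality constraints, the first assertion of (ii) follows from (i) and Lemma 3.

Now let $X=\mathbf R^n$ and $\varphi_a=\varphi+\langle a,\cdot\rangle$. Call $(a,y)$ *good* if $y$ is a regular value of $\Phi$ and $\varphi_a$ is a Morse function on $\Phi^{-1}(y)$ with distinct values at distinct critical points.

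For a regular value $y$, almost every $a$ gives a good pair. Indeed, the pairs $(x,a)$ with $x$ critical form an $n$-dimensional manifold, and $x$ is nondegenerate exactly when the projection to $a$ is regular there. So the Morse property follows from the Sard theorem. The nondegenerate critical points lie on countably many smooth branches $x(a)$, and the gradient of $a\mapsto\varphi_a(x(a))$ is $x(a)$. Where two branches differ, their values can therefore agree only on a null set.

The set of good pairs is semialgebraic, hence measurable. By the Fubini theorem, there is a sequence $a_l\to0$ such that, for almost every $y$, all pairs $(a_l,y)$ are good. At a critical point of index at most $i$ on $\Phi^{-1}(y)$, the Hessian of the Lagrangian has index at most $i+k$ on $X$. Thus the number of these points of $\varphi_{a_l}$ in the unit ball is at most the function $n_{i+k}(y)$ associated with $\varphi_{a_l}$. By (i), its integral is at most $c_k(i+1)^k$.

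The Morse inequalities [15] on the compact manifold $M(y)$ now give (iii). Any finite collection of strict local solutions in the open unit ball gives rise to as many distinct local minimizers of $\varphi_{a_l}$ in that ball for all large $l$. Taking $i=0$ and using the Fatou lemma proves the second assertion of (ii).

Finally, a (strict) local solution of a problem with inequalities is a (strict) local solution of the problem that keeps only the active constraints, as equations. Sum the bounds over the at most $2^k$ active sets. The empty active set contributes at most one value and at most one strict local solution. □

In particular, let $q_1,\dots,q_k$ be quadratic forms of norm at most one on $\mathbf R^n$. Apply (iii) to $(|x|^2,q_1,\dots,q_k)/\sqrt{k+1}$ and use homogeneity. It follows that the projective variety

$$\{q_j(x)=y_j|x|^2,\ j=1,\dots,k\}\subset\mathbf{RP}^{n-1}$$

has at most $c_k$ components on average over $y\in[-1,1]^k$. By [5], the averaging cannot be omitted. The same examples, with a generic linear objective on the sphere, show that it cannot be omitted in (ii).

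The next statement allows arbitrary smooth objectives and nonquadratic perturbations of the constraints.

**Proposition 1.** *Assume that $X$ is a Hilbert space, $\|\Phi\|\le1$ and $0<\varepsilon\le1/2$. Let $y$ lie outside $E_{k,2\varepsilon}(\Phi)$, a set of volume at most $c_k\varepsilon$. Let $G$ and $g$ be $C^2$ near the closed unit ball. Assume that on this ball $G-\Phi$ and its first two derivatives have norms at most $\varepsilon/4$, and that $\|g'\|,\|g''\|\le1$.*

*Then for every $x_0$ with $\|x_0\|\le1/2$ and $\eta=|G(x_0)-y|\le10^{-4}\varepsilon^3$ there exists $x$ such that*

$$G(x)=y,\qquad\|x-x_0\|\le48\varepsilon^{-3/2}\eta^{1/2},\qquad g(x)\le g(x_0)+4\eta/\varepsilon.$$

*Proof.* A $(k,\varepsilon)$-critical point of $G$ in the unit ball with residual at most $\eta$ would place $y$ in $E_{k,2\varepsilon}(\Phi)$. Apply Lemma 2 with $M=3$ and $\rho=1/2$. □

Thus the optimal value is locally Lipschitz in the constraints, with constant $4/\varepsilon$ in every dimension, as long as minimizing sequences stay in the ball of radius $1/2$.

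## 5. The adjoint problems and asymptotic behavior of multipliers

We return to problem (1) and the notation of section 1. We use the following hypothesis.

**(H)** *The subspace $Y_1$ has finite codimension $k\ge1$, and $X_0$ has a closed complement $X_1$ in $X$.*

The second requirement is automatic if $X$ is a Hilbert space or $\dim Y<\infty$. Nothing is assumed about $Q$.

Let $L_0=\lambda_0f+\langle\lambda,F\rangle$. Following [3, Definition 4], the *weak second-order sufficient condition* (WSOSC) means that, for some $\gamma>0$,

$$\sup_{(\lambda_0,\lambda)}(L_0)_{xx}[\xi,\xi]\ge\gamma\|\xi\|^2\qquad\forall\,\xi\in X_0.$$

The supremum is taken over all pairs with $\lambda_0\ge0$, $\lambda_0+\|\lambda\|=1$ and $(L_0)_x=0$.

By Theorem 2, $N(Q)$ is a cone of measure zero in $\mathbf R^k$. It does not depend on the objective function.

**Theorem 4.** *Assume that (H) is satisfied and $y(d)\notin N(Q)$. Then*

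$$\limsup_{t\to0+,\ \zeta\to d}\frac{\omega(\bar\sigma+t\zeta)-\omega(\bar\sigma)}{t^{p/2}}\le\omega_p(d).\tag{11}$$

*Assume in addition that WSOSC holds and that $r$ is small enough. Then the quotient in (11) converges to $\omega_p(d)\in(-\infty,+\infty]$. If, moreover, $Q^{-1}(y(d))\ne\emptyset$, then:*

(i) *$v$ is finite and Lipschitz near $y(d)$, and (3) holds.*

(ii) *There is a constant $C$ such that, for small $t>0$ and all $\zeta,\zeta'$ near $d$,*

$$|\omega(\bar\sigma+t\zeta)-\omega(\bar\sigma+t\zeta')|\le Ct^{p/2}\|\zeta-\zeta'\|.$$

(iii) *If the second derivatives of $f$ and $F$ are locally Lipschitz, the remainder in (3) is $O(t^{(p+1)/2})$.*

*Proof.* Assume that $\bar\sigma=0$, $\bar x=0$ and $f(0,0)=0$. We may adjoin to $\sigma$ an additive perturbation of $F$ by vectors of $\mathbf R^k$. This changes neither $Q$ nor $v$, and it gives $y(\cdot)$ a linear right inverse.

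By the implicit function theorem, the equation $(I-P)F=0$ is equivalent near the origin to

$$x=x(\sigma,z)=z+w(\sigma,z),\qquad z\in X_0,\quad w(\sigma,z)\in X_1,$$

where $w$ is $C^2$ and $\|w(\sigma,z)\|=O(\|\sigma\|+\|z\|^2)$. For $a=(t,\zeta)$ with $t>0$, define

$$G_a(\xi)=t^{-1}PF\bigl(t\zeta,x(t\zeta,t^{1/2}\xi)\bigr),\qquad g_a(\xi)=t^{-p/2}L\bigl(t\zeta,x(t\zeta,t^{1/2}\xi),\bar\lambda\bigr).$$

For $t=0$ put

$$G_a=Q-y(\zeta),\qquad g_a=\varphi+(p-1)\langle L_\sigma(\bar\lambda),\zeta\rangle.$$

We have $PF_x=0$, and $L_x(\bar\lambda)=0$ when $p=2$. Taylor's formula therefore shows that $(g_a,G_a)$ converges to $(g_{(0,d)},G_{(0,d)})$ as $a\to(0,d)$, together with two derivatives in $\xi$, uniformly on bounded sets. On such sets $(g_a,G_a)$ is Lipschitz in $\zeta$, uniformly for small $t$. Under the assumption of (iii), it differs from $(g_{(0,\zeta)},G_{(0,\zeta)})$ by $O(t^{1/2})$.

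Fix $R>0$. By (P) and the assumption $y(d)\notin N(Q)$, there is $\varepsilon\in(0,1]$ with the following property: for $a$ near $(0,d)$, no point with $\|\xi\|\le R+1$ and $|G_a(\xi)|\le\varepsilon$ is $(k,\varepsilon)$-critical for $G_a$. Since $Q''$ is constant, the oscillation of $G_a''$ on this ball tends to zero. For $a,a'$ near $(0,d)$, put

$$\delta(a,a')=\sup_{\|\xi\|\le R}\bigl(|G_a(\xi)-G_{a'}(\xi)|+|g_a(\xi)-g_{a'}(\xi)|\bigr).$$

Lemma 2 with $\rho=1$ shows that every zero $\xi'$ of $G_{a'}$ with $\|\xi'\|\le R$ gives a point $\xi$ such that

$$G_a(\xi)=0,\qquad\|\xi\|\le R+1,\qquad g_a(\xi)\le g_{a'}(\xi')+C\delta(a,a').\tag{12}$$

For small $t>0$, the corresponding point $x(t\zeta,t^{1/2}\xi)$ is feasible in (1). Taking $a'=(0,d)$ and an arbitrary $\xi'\in Q^{-1}(y(d))$, with $R\ge\|\xi'\|$, proves (11).

Now assume WSOSC. For small $r$ and $\sigma$, every feasible point has the form $x=x(\sigma,z)$. Choose a normalized pair $(\lambda_0,\lambda)$ with $(L_0)_{xx}[z,z]\ge\gamma\|z\|^2/2$. Taylor's formula gives

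$$\lambda_0f(\sigma,x)=L_0(\sigma,x)\ge\tfrac15\gamma\|z\|^2-C\|\sigma\|.\tag{13}$$

Here $0\le\lambda_0\le1$, and $\lambda_0=0$ if $p=1$. Since $\lambda-\lambda_0\bar\lambda$ annihilates $Y_1$, the analogous choice for $\xi\in X_0$ gives

$$\tfrac14\gamma\|\xi\|^2\le\lambda_0\varphi(\xi)+\langle\lambda-\lambda_0\bar\lambda,Q(\xi)\rangle.\tag{14}$$

Let $v_a=t^{-p/2}\omega(t\zeta)$ for $t>0$, and $v_a=\omega_p(\zeta)$ for $t=0$. This is the infimum of $g_a$ over the rescaled feasible set. By (13) and (14), for each real $\beta$ the feasible points with $g_a\le\beta$ lie in a ball whose radius $R$ is independent of $a$ near $(0,d)$. In particular, $\omega_p(d)>-\infty$.

If $v_{a'}<\beta$ along a sequence $a'\to(0,d)$, then (12) with $a=(0,d)$ gives $\omega_p(d)\le\beta$. Together with (11), this proves convergence.

If $\omega_p(d)$ is finite, take $\beta=\omega_p(d)+1$. By (12), $v_a<\beta$ for all $a$ near $(0,d)$. Applying (12) in both directions now gives $|v_a-v_{a'}|\le C\delta(a,a')$. Assertions (i)–(iii) follow from this inequality. □

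In the next theorem, existence of perturbed solutions is an assumption. It need not hold when $\dim X=\infty$.

**Theorem 5.** *Assume that (H) and WSOSC hold and that $r$ is small enough.*

*Then there is a null set $N^*\subset\mathbf R^k$, depending only on $(\varphi,Q)$, with the following property. If $y(d)\notin N^*$ and $Q^{-1}(y(d))\ne\emptyset$, then $v$ is differentiable at $y(d)$. If, further, $x_j$ solves (1) for $\sigma=\bar\sigma+t_jd$, where $t_j\to0+$, then for large $j$ there is a Lagrange multiplier $\lambda_j$ at $x_j$ such that*

$$t_j^{1-p/2}(\lambda_j-\bar\lambda)\to-P^*\nabla v(y(d)).$$

*In particular, if $\Lambda\ne\emptyset$, these multipliers converge to $\lambda(d)=\bar\lambda-P^*\nabla v(y(d))\in\Lambda$, and*

$$\omega'(\bar\sigma;d)=\langle L_\sigma(\lambda(d)),d\rangle.\tag{15}$$

*Proof.* Let $\Omega$ be the open set on which $v$ is finite and locally Lipschitz. Apply the Rademacher theorem and Theorem 2(ii) to the mapping $(\varphi,Q)$ and the graph of $v$ over $\Omega$. For almost every $y\in\Omega$, the function $v$ is differentiable at $y$, and every multiplier paired with $(v(y),y)$ in $\mathcal N(\varphi,Q)$ is proportional to $(1,-\nabla v(y))$. Let $N^*$ be the union of the exceptional set and $N(Q)$. By Theorem 4(i), the point $y=y(d)$ lies in $\Omega$.

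Keep the notation of the preceding proof. Put $a_j=(t_j,d)$ and write $x_j=x(t_jd,t_j^{1/2}\xi_j)$. That proof shows that $\{\xi_j\}$ is bounded and that $(\varphi,Q)(\xi_j)\to(v(y),y)$.

For large $j$, the point $x_j$ is interior to $B$. By Lemma 3, $\xi_j$ is $(k+1,0)$-critical for $(g_{a_j},G_{a_j})$. It is therefore $(k+1,\varepsilon_j)$-critical for $(\varphi,Q)$ with the same unit multiplier, where $\varepsilon_j\to0$. By (P), every limit point of these multipliers is proportional to $(1,-\nabla v(y))$. Dividing by their first components, we obtain

$$g_{a_j}'(\xi_j)+\mu_jG_{a_j}'(\xi_j)=0,\qquad\mu_j\to-\nabla v(y).\tag{16}$$

The operator $(I-P)F_x(t_jd,x_j):X_1\to Y_1$ has a uniformly bounded inverse. Hence there is a unique $\beta_j\in Y_1^*$ such that, for

$$\lambda_j=\bar\lambda+t_j^{p/2-1}P^*\mu_j+(I-P)^*\beta_j,$$

the functional $L_x(t_jd,x_j,\lambda_j)$ vanishes on $X_1$. By (16), it also vanishes on the range of $\partial x/\partial z$, which is complementary to $X_1$. So $\lambda_j$ is a Lagrange multiplier. Moreover,

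$$t_j^{1-p/2}\|\beta_j\|\le C\bigl(t_j^{1-p/2}\|L_x(t_jd,x_j,\bar\lambda)\|+\|PF_x(t_jd,x_j)\|\bigr)\to0$$

for both values of $p$. This proves convergence.

If $p=2$, then $\lambda(d)\in\Lambda$ because $PF_x=0$. In this case $v$ is positively homogeneous of degree one, so $v(y)=\langle\nabla v(y),y\rangle$. Formula (15) follows from (2) and (3). □

Formula (15) is the classical formula of the normal case, except that the direction now selects the multiplier.

## 6. Examples

*Example 1.* Let $k\ge2$, $X=\mathbf R^m$ with $m=kl$, and

$$\Phi(x)=\sum_{j=1}^mx_j^2a_j,\qquad\varphi(x)=\sum_{j=1}^mb_jx_j^2.$$

Choose the $a_j$ in the unit ball of $\mathbf R^k$, in general position, in $k$ small clusters of size $l$ near the standard basis vectors. Choose the $b_j$ generically. Then $\|\Phi\|\le1$, and all indices are at most $m$.

Select one vector from each of the first $k-1$ clusters. The simplex spanned by these vectors and the origin consists of critical values taken in the unit ball, and it has area at least $c_k$. These $l^{k-1}$ simplices lie in distinct hyperplanes. Hence $\operatorname{vol}E_{m,\varepsilon}(\Phi)\ge c_km^{k-1}\varepsilon$ for small $\varepsilon$.

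Next let $y$ lie in a small fixed ball about $(1,\dots,1)/(2k)$. Each selection of one index from every cluster is the support of a stationary point of (10) in the unit ball. The $l^k$ corresponding values of $\varphi$ are distinct linear functions of $y$. Hence $\int n_m(y)\,dy\ge c_km^k$.

Example 1 shows that the orders in Theorem 1 and Theorem 3(i) are sharp.

*Example 2.* Minimize $|x|^2$ on $\mathbf R^n$ subject to $\sum x_j^3=y$. For every $y\in(0,1)$ there are $n$ strict solutions in the open unit ball, one on each coordinate axis.

*Example 3.* Let $\{s_j\}$ be dense in $[0,1]$. Let $h$ be a nowhere differentiable function on $[0,1]$ with $|h(s)-h(s')|\le|s-s'|^{2/3}$. On the ball of radius 3 in $l_2$, minimize

$$M\|x\|^2+\sum h(s_j)x_j^3\quad\text{subject to}\quad\sum x_j^3=y_1,\quad\sum s_jx_j^3=y_2,$$

where $1<y_1<2$ and $s=y_2/y_1\in(0,1)$. We claim that, for large $M$, the optimal value is $My_1^{2/3}+y_1h(s)$.

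For a feasible $x$, put $\mu_j=x_j^3/y_1$ and $S=\sum|\mu_j|^{2/3}$. Let $|\mu_i|$ be maximal, and put $\tau=\sum_{j\ne i}|\mu_j|\le27$. Since $\sum\mu_j=1$, we have $|s-s_i|\le\tau$, and therefore

$$\Bigl|\sum\mu_jh(s_j)-h(s)\Bigr|\le\tau+\tau^{2/3}.$$

Also $S\ge|\mu_i|^{2/3}+\tau^{2/3}$ and $S\ge|\mu_i|^{-1/3}$. If $\tau\le1/8$, the first inequality gives $S\ge1+\tau^{2/3}/2$. If $\tau>1/8$, the two together give $S\ge(8/7)^{1/3}$. Thus $\tau+\tau^{2/3}\le C(S-1)$ with an absolute constant $C$, and the claimed lower bound follows for $M\ge2C$.

For the upper bound, use two weights $1-\theta$ and $\theta$, placed at a point $s_i\to s$ and at a fixed point $s_j\ne s$. The constraint then forces $\theta\to0$. These minimizing sequences eventually lie in the ball of radius $3/2$. Nevertheless, the optimal value is Lipschitz near no point of this open set of right-hand sides.

Examples 2 and 3 show that neither Theorem 3 nor Proposition 1 extends to cubic constraints.

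## 7. Concluding remarks

Theorems 4 and 5 restrict only the vector $y(d)\in\mathbf R^k$. If the full derivative $F'(\bar\sigma,\bar x)$ is onto, as it is for right-hand side perturbations, then $y(\cdot)$ is onto. For finite-dimensional $\Sigma$, almost every direction then avoids the exceptional sets. For a poorer parametrization, every direction may be exceptional. Some exceptions are unavoidable, since (11) fails in [3, Example 3].

Our lower estimates of $\omega$ use WSOSC, and we have not treated the question in [3] of lower estimates without a growth condition. Theorem 5 provides a convergent choice of multipliers, but does not assert that the perturbed multipliers are unique. Theorems 1 and 2 say nothing about critical points of infinite index, which by Lemmas 2 and 3 do not affect the questions considered here. We have not tried to optimize the dependence of the constants on $k$.

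## References

1. Agrachev, A.A., Sarychev, A.V.: Abnormal sub-Riemannian geodesics: Morse index and rigidity. Ann. Inst. H. Poincaré Anal. Non Linéaire **13**, 635–690 (1996)
2. Arutyunov, A.V.: Optimality Conditions: Abnormal and Degenerate Problems. Kluwer, Dordrecht, 2000
3. Arutyunov, A.V., Izmailov, A.F.: Abnormal equality-constrained optimization problems: sensitivity theory. Math. Program., Ser. A (2004). DOI 10.1007/s10107-003-0494-3
4. Barvinok, A.I.: On the Betti numbers of semialgebraic sets defined by few quadratic inequalities. Math. Z. **225**, 231–244 (1997)
5. Degtyarev, A., Itenberg, I., Kharlamov, V.: On the number of components of a complete intersection of real quadrics. arXiv:0806.4077
6. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semi-algebraic optimization. arXiv:1504.07694
7. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika **17**, 1–20 (1970)
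8. Fan, K.: On a theorem of Weyl concerning eigenvalues of linear transformations. I. Proc. Nat. Acad. Sci. USA **35**, 652–655 (1949)
9. Fu, J.H.G., Pokorný, D., Rataj, J.: Kinematic formulas for sets defined by differences of convex functions. arXiv:1505.03388
10. Kupka, I.: Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds. Proc. Amer. Math. Soc. **16**, 954–957 (1965)
11. Larman, D.G., Rogers, C.A.: Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body. Proc. London Math. Soc. (3) **23**, 683–698 (1971)
12. Lerario, A.: Complexity of intersections of real quadrics and topology of symmetric determinantal varieties. J. Eur. Math. Soc. **18**, 353–379 (2016)
13. Lerario, A., Rizzi, L., Tiberio, D.: Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296
14. Martínez, J.M.: Local minimizers of quadratic functions on Euclidean balls and spheres. SIAM J. Optim. **4**, 159–176 (1994)
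15. Milnor, J.: Morse Theory. Princeton University Press, Princeton, 1963
16. Nie, J., Ranestad, K.: Algebraic degree of polynomial optimization. SIAM J. Optim. **20**, 485–502 (2009)
17. Rockafellar, R.T.: Marginal values and second-order necessary conditions for optimality. Math. Program. **26**, 245–286 (1983)
18. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge, 2014
19. Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264**, 495–515 (1983)
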